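# MODEL DETERIORATION CAN BE TYPICAL IN RANDOM RETRAINING GAMES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

An AI system that is greedily retrained on feedback from best-responding users can end up worse than it started. Anonymous (2027) discovered this *model deterioration* and observed its robust (tie-free) form in about 1% of small, uniformly random games. We ask how far its prevalence and its harm can be pushed when the reward matrix has i.i.d. entries and feedback is noiseless.

For uniform rewards, $n$ intents and $n-O(1)$ prompts, we find the asymptotic probability of robust deterioration for every number $m$ of answers and every initial prompting policy. It *tends to one* when $n^2\ll m\ll n^s$, where $s$ is the largest number of intents that initially share a prompt. The loss in these games is $o(1)$.

For other i.i.d. laws, with one initially shared prompt, the loss is large with high probability, even from an asymptotically optimal start. Under a sparse law, a single pair of intents sharing a prompt causes a loss of order $n$. With exponentially many answers, a sparse law makes utility fall by a factor $\Omega(\sqrt n)$. With still more answers, lognormal rewards can lose any fixed fraction of utility below one.

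## 1 INTRODUCTION

Retraining a deployed model changes which users send which prompts, and hence changes the data for the next retraining step. Anonymous (2027), henceforth the *source paper*, formalizes this loop as a repeated game with aligned incentives, and shows that the loop can converge to a state worse than the initial one.

Those results leave open whether deterioration is a rare accident. It is proved there for positive-measure sets of instances, with no bound on their measure in large games. Simulations with three intents, two prompts and three answers find it in 5.85% of uniformly random games, and find its robust form in 0.95%. The largest ratio of initial to limiting utility computed there is 2.

We show that in suitable large games deterioration is the typical outcome.

**Prevalence.** We keep the uniform distribution of the source paper's experiment. When the number of intents exceeds the number of prompts by a constant, we obtain an asymptotic formula for the probability of robust deterioration (Theorem 3.1). With one more intent than prompts, as in that experiment, it peaks at about 42.6%. If three intents initially share a prompt, it tends to one over a polynomial range of answer counts.

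**Magnitude.** We then vary the i.i.d. law and take one initially shared prompt. Under a sparse law, a bounded number of underserved intents can destroy nearly half the utility of the whole population. The loss jumps from $O(1)$ to order $n$ at a sharp threshold (Theorem 4.1). With a large shared pool and very many answers, almost all utility is lost (Theorems 4.2 and 4.3).

One mechanism, which we call *eviction*, drives all these results. An underserved intent moves to another prompt whose answer suits it slightly better. Its feedback dilutes the estimate there until the answer is replaced. The intent then moves on, and finally returns to its own prompt. It has gained nothing, and the prompts it visited have lost their best answers.

We do not treat noisy feedback, initial policies with unboundedly many shared prompts, or the prevalence of non-robust deterioration.

### 1.1 Related Work

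**Model deterioration.** The model and the definitions are from the source paper. So is the observation that a migrating intent can push an estimate below a frozen alternative and then return (its Theorem 4.3). Its analysis certifies trajectories with one switch per three-intent block. Our trajectories can have unboundedly many interacting switches, and we identify their outcome without tracing them. We know of no earlier bound on the prevalence of deterioration that stays positive as the game grows.

**Greedy bandits.** Greedy learning can lock onto a suboptimal arm (Banihashem et al., 2023; Slivkins et al., 2025), although it does well with many arms whose means are random (Bayati et al., 2020). We borrow from this literature the device of comparing an arm's cumulative reward with a fixed threshold. In our results the best answers are known at the outset and are later abandoned.

**User choice.** Prompts resemble competing learners among which users choose. Dean et al. (2022) prove that total risk is non-increasing when each learner reduces risk on its current users. Narang et al. (2026) show that such learners can overspecialize. Greedy retraining on stale bandit estimates falls outside the former guarantee.

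**Random games.** Learning in games with i.i.d. payoffs is well studied (Amiet et al., 2019; Heinrich et al., 2021). In random common-interest matrix games, payoffs increase along best-response paths (Karelas et al., 2026). The retraining game also has common interests, but its typical behavior can be the opposite.

## 2 MODEL AND PRELIMINARIES

**The retraining game.** There are $n$ intents, $K$ prompts and a set $A$ of $m$ answers, with $n,K,m\ge2$. Intent $i$ gets reward $\mu_{i,a}\in[0,1]$ from answer $a$. As in Section 4 of the source paper, rewards are deterministic once the matrix $\mu$ is drawn. A prompting policy $\pi_{\mathtt P}$ and an answer policy $\pi_{\mathtt A}$ have utility
$$u(\pi_{\mathtt P},\pi_{\mathtt A})=\sum_i\mu_{i,\pi_{\mathtt A}(\pi_{\mathtt P}(i))}.$$
Its maximum over policy pairs is $u^*$.

**Learning dynamics.** A surjective initial policy $\pi_{\mathtt P}^{\rm init}$ partitions the intents into *pools* $I_p$ of sizes $s_p$. The designer's estimate for a prompt-answer pair is the average of its datapoints. Initially, $(p,a)$ has $n_0$ datapoints $\mu_{i,a}$ for each $i\in I_p$, so its estimate is
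$$\nu_{p,a}=\frac1{s_p}\sum_{i\in I_p}\mu_{i,a}.$$
In round $t$, each prompt $p$ plays an answer $\pi_{\mathtt A}^t(p)$ of largest estimate. Each intent then picks the prompt whose answer it likes best, and contributes one datapoint to that pair. All our results hold for every $n_0\ge1$.

**Definition 2.1** (source paper). *Let $W_0=u(\pi_{\mathtt P}^{\rm init},\pi_{\mathtt A}^1)$ and $W_\infty=\lim_T\frac1T\sum_{t\le T}u(\pi_{\mathtt P}^t,\pi_{\mathtt A}^t)$. Robust deterioration, denoted $\mathtt{ROB}$, is the event that $W_\infty$ exists, $W_\infty<W_0$, and neither the designer nor any intent ever faces a tie.*

**Conventions.** A prompt is *private* if $s_p=1$ and *shared* otherwise. We give a private prompt and its *owner* the same index $j$. There are $k$ private prompts, and $S$ is the union of the shared pools. Let $g_p=\pi_{\mathtt A}^1(p)$. An intent that uses a prompt other than its initial one is a *visitor*, and a round without visitors is *quiet*. We write "w.h.p." for probability tending to one, and $O_P(1)$ for boundedness in probability.

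An instance is *generic* if its entries are linearly independent over $\mathbb Q$. This holds almost surely under any atomless i.i.d. law. Estimates of different answers are rational convex combinations of different columns, so in a generic instance the designer never ties. Intents can tie only when two prompts play the same answer.

**Eviction.** Our main tool is a deterministic criterion.

**Definition 2.2.** *A menu system consists of pairwise disjoint sets $V_p\subseteq A$, one per prompt, and a fallback answer $b_j$ for each private prompt, such that*
$$V_j=\{a:\mu_{j,a}\ge\ell_j\},\qquad\ell_j:=\mu_{j,b_j}.$$
*An answer policy $\pi$ is admissible if $\pi(p)\in V_p$ for all $p$. If $B_j(\pi)$ is the set of intents that choose $j$ under $\pi$, the surplus at $j$ is*
$$\sigma_j(\pi)=\sum_{i\in B_j(\pi)}(\mu_{i,\pi(j)}-\ell_j).$$

We use three conditions.

- **(E1) Repulsion.** For each shared $p$, every $i\in I_p$ prefers every answer in $V_p$ to every fallback and to every answer in another shared menu.
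- **(E2) Stability.** Each shared $p$ satisfies one of the following:
  - (a) $V_p$ contains all $a$ with $\nu_{p,a}\ge\max_b\min_{i\in I_p}\mu_{i,b}$;
  - (b) $V_p=\{g_p\}$, and under every admissible policy the intents choosing $p$, if any, have mean reward at least $\nu_{p,g_p}$.
- **(E3) Dilution.** One of the following holds:
  - (a) $\sum_j\sigma_j(\pi)<0$ for every admissible $\pi$ that produces a visitor;
  - (b) all shared menus are singletons, and $\sigma_j(\pi)<0$ whenever an admissible $\pi$ produces a visitor at $j$.

**Lemma 2.3.** *Suppose a generic instance has a menu system satisfying (E1) and (E2). Then all policies played are admissible, no ties occur, and owners are never visitors. If (E3) also holds, the dynamics are eventually constant and quiet, and $\mathtt{ROB}$ occurs if and only if round 1 is not quiet.*

The proof is in Appendix A.

## 3 PREVALENCE OF MODEL DETERIORATION

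In this section the entries of $\mu$ are i.i.d. uniform on $[0,1]$. With $Z$ a standard exponential variable, define
$$\varphi_s(z)=\mathbb E\exp\!\big(-z\,(s!\,Z)^{1/s}\big).$$

**Theorem 3.1.** *Fix $d\ge1$ and let $K=n-d$. As $n\to\infty$, uniformly over $m$ and the initial prompting policy,*
$$\mathbb P[\mathtt{ROB}]=e^{-n^2/(2m)}\Big(1-\prod_{p\text{ shared}}\varphi_{s_p}\big(n\,m^{-1/s_p}\big)\Big)+o(1).$$

*Proof Sketch.* The first factor is the probability that the initial answers are distinct. The second is the probability that some intent moves in round 1. When the initial answers are distinct, a menu system satisfying (E1)–(E3) exists except with probability $o(1)$. A single move in round 1 then forces deterioration. See Appendix B. □

Writing $s$ for the largest pool size gives Table 1.

| number of answers | $m\ll n^2$ | $n^2\ll m\ll n^s$ | $m\gg n^s$ |
|---|---|---|---|
| limit of $\mathbb P[\mathtt{ROB}]$ | 0 | **1** | 0 |

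*Table 1: Robust deterioration with $n-K$ fixed. The first zero is caused by ties and does not rule out non-robust deterioration.*

**Corollary 3.2.** *Let $K=n-1$, so that the initial policy is unique up to relabeling. With $z=n/\sqrt m$,*
$$\mathbb P[\mathtt{ROB}]=z\int_z^\infty e^{-x^2/2}\,dx+o(1).$$
*The main term has maximum about $0.426$, attained near $z=0.75$.*

*Proof.* The variable $\sqrt{2Z}$ has tail $e^{-x^2/2}$. Hence $1-\varphi_2(z)=z\int_0^\infty e^{-zx-x^2/2}dx$. Multiply by $e^{-z^2/2}$. □

The restriction on $n-K$ can be lifted if we choose the number of answers.

**Theorem 3.3.** *Let $K\to\infty$, with arbitrary $n\ge K+2$. Suppose there is one shared pool, of size $s=n-K+1$, and $m=\lceil(sK^{3/4})^s\rceil$. Then $\mathbb P[\mathtt{ROB}]\to1$.*

**Remark 3.4.** In Theorem 3.3, and in the middle regime of Table 1, the loss $W_0-W_\infty$ tends to zero in probability (Appendix B.3). Uniform rewards supply many nearly perfect replacements for an evicted answer. We next consider laws that do not.

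## 4 MAGNITUDE OF MODEL DETERIORATION

In this section exactly one prompt is shared. Its pool $S$ has size $s=n-K+1$.

**Sparse rewards.** Let $\zeta=1/m$. The *graded law* with parameters $(\lambda,M,\gamma)$ draws each entry independently as follows.

| grade | probability | value uniform on |
|---|---|---|
| excellent | $\lambda/m$ | $[1-\zeta,1]$ |
| adequate | $M/m$ | $[\gamma-\zeta,\gamma]$ |
| useless | otherwise | $[0,\zeta^3]$ |

Thus an intent has about $\lambda$ excellent answers and about $M$ adequate ones.

**Theorem 4.1.** *Fix $s\ge2$, $\lambda>0$ and $\gamma\in(0,1)$. Use the graded law with $M=n$ and $m=n^5$, and let $n\to\infty$. Then $W_0\ge u^*-s$, and $W_0/n\to1-(1-\gamma)e^{-\lambda}$ in probability.*

1. *If $\gamma>1/2$, then $\mathtt{ROB}$ holds w.h.p., and in distribution*
$$W_\infty/n\to1-(1-\gamma)e^{-\lambda Q},$$
*where $Q$ is a product of $s-1$ independent uniform variables on $[0,1]$.*
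2. *If $\gamma<1/2$, then $\inf_t u(\pi_{\mathtt P}^t,\pi_{\mathtt A}^t)\ge W_0-O_P(1)$.*

*Proof Sketch.* The shared answer serves one member of its pool, and the others wander. One visitor halves a prompt's mean reward. For $\gamma>1/2$ this evicts an excellent answer, so only answers that attract no wanderer survive. These form a fraction $Q$. For $\gamma<1/2$, each wanderer soon finds a prompt that keeps it. See Appendix C.3. □

Already for $s=2$, the loss in part 1 is of order $n$. For any $\epsilon>0$, take $\gamma$ close to $1/2$, then $\lambda$ large, then $s$ large. For large $n$, with probability at least $1-\epsilon$, utility falls from at least $(1-\epsilon)n$ to at most $(1/2+\epsilon)n$.

A large shared pool overcomes the threshold at one half.

**Theorem 4.2.** *Let $n\to\infty$ and $2\le K\le\sqrt n$. Use the graded law with $\lambda=n$, $M=e^{2n}$, $\gamma=4K/s$ and $m=\lceil e^{5n}\rceil$. W.h.p., $\mathtt{ROB}$ holds and*
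$$W_0=u^*-o(1)=K-o(1),\qquad W_\infty\le1+4K^2/s.$$
*In particular, $K=\lfloor\sqrt n/2\rfloor$ gives $W_0/W_\infty\ge(1/4-o(1))\sqrt n$.*

**A fixed law.** Large losses do not require a law that depends on the game size. Let $\mu_{i,a}=e^{X_{i,a}}$, with $X_{i,a}$ i.i.d. standard normal. Dividing by the largest entry puts the rewards in $[0,1]$ and does not change the dynamics.

**Theorem 4.3.** *Fix $c>0$. Let $s\to\infty$ with $\ln n=o(s)$ and $m=\lceil e^{s^2/(2c^2)}\rceil$. Suppose that $K$ is fixed or that $c<\ln2$. With lognormal rewards, w.h.p. $\mathtt{ROB}$ holds, $W_0=(1-o(1))u^*$, and*
$$\frac{W_\infty}{W_0}=\frac{1+(K-1)e^{-c}}{K}+o(1).$$

Taking $K$ and $c$ to be large constants makes the surviving fraction arbitrarily small. We do not know whether the factor $\sqrt n$ in Theorem 4.2 is the largest that an i.i.d. law can attain w.h.p.

# APPENDICES

## A PROOFS FOR THE PRELIMINARIES (SECTION 2)

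### A.1 Quiet Rounds Are Absorbing

**Lemma A.1.** *In a generic instance, if a round is quiet and its $K$ answers are distinct, then all later rounds have the same policy pair.*

*Proof.* Fix a prompt $p$. Only its largest estimate is ever updated, so its second-largest estimate never increases. When an answer $a$ is first played at $p$, its estimate is $\nu_{p,a}$. From then on, the second-largest estimate is below $\nu_{p,a}$.

Suppose $a$ is played in a quiet round. Its new estimate is a convex combination of its old estimate and $\nu_{p,a}$. Both exceed all other estimates at $p$, so $a$ is played again. Best responses are unique, so the next round is identical. Induct. □

### A.2 Proof of Lemma 2.3

**Admissibility.** An admissible policy has distinct answers and therefore creates no ties. Owner $j$ gets at least $\ell_j$ at its own prompt. It gets less elsewhere, since the menus are disjoint. By (E1), members of shared pools visit neither another shared prompt nor a prompt playing a fallback.

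Suppose all rounds before $t$ are admissible. Every datapoint of $(j,b_j)$ then equals $\ell_j$. An answer outside $V_j$ has not been played at $j$ and has estimate below $\ell_j$. Hence $\pi_{\mathtt A}^t(j)\in V_j$.

At a shared prompt $p$, all datapoints come from $I_p$. Under (E2a), an answer attaining $\max_b\min_{i\in I_p}\mu_{i,b}$ has estimate at least that value. Answers outside $V_p$ are unplayed and have smaller estimates. Under (E2b), the estimate of $g_p$ is at least $\nu_{p,g_p}$, so it remains the largest. Thus round $t$ is admissible.

**A quiet round exists.** For $a\in V_j$, let $\Phi_{j,a}$ be the sum of (reward $-\,\ell_j$) over the datapoints of $(j,a)$. It is initially nonnegative. It changes only when $a$ is played at $j$, and the change is $\sigma_j\ge-n$. At the start of such a round, the estimate of $a$ is at least that of $b_j$, so $\Phi_{j,a}\ge0$. Therefore
$$\Phi_{j,a}\ge-n\quad\text{at all times.}\tag{1}$$

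Suppose no round is quiet. There are finitely many admissible policies. Under (E3a), $\sum_{j,a}\Phi_{j,a}$ therefore falls by at least a fixed positive amount in every round, contradicting (1).

Under (E3b), choose an intent $i$ that is a visitor infinitely often. Let $a\in V_j$ be its favorite among the answers played infinitely often at private prompts. Then $i$ prefers $a$ to the fixed answer at its own prompt. After some time, private prompts play only answers that they play infinitely often. From then on, $i$ visits $j$ whenever $a$ is played. Hence $\Phi_{j,a}\to-\infty$, again contradicting (1).

**Conclusion.** By Lemma A.1, the dynamics become constant at some pair $(\pi_{\mathtt P}^{\rm init},\pi^\infty)$. Thus
$$W_0-W_\infty=\sum_p s_p\big(\nu_{p,g_p}-\nu_{p,\pi^\infty(p)}\big).$$
Each term is nonnegative, and vanishes only when $\pi^\infty(p)=g_p$. If round 1 is quiet, then $\pi^\infty=\pi_{\mathtt A}^1$. Otherwise the two policies induce different best responses, so they differ and $W_\infty<W_0$. □

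## B PROOFS FOR PREVALENCE (SECTION 3)

Write $x_{i,a}=1-\mu_{i,a}$, and let $\mathtt{DIST}$ be the event that the $g_p$ are distinct. Different pools use different rows, so the $g_p$ are independent and uniform on $A$. Throughout, the number of shared prompts is positive and bounded.

### B.1 Random Menus

For each shared $p$, choose $\tau_p\in(0,1/2]$, and put
$$w_p=\frac{\tau_p^{s_p}}{s_p!},\qquad q=\prod_{p\text{ shared}}(1-\tau_p)^{s_p},\qquad r=\frac{1-q}{q}.$$

**Lemma B.1.** *Suppose that, for all shared $p$ and all shared $p'\ne p$:*

1. *$m(\tau_p/s_p)^{s_p}\to\infty$ and $mq\to\infty$;*
2. *$kw_p/q\to0$;*
3. *$k^2r|S|/(mq^2)\to0$;*
4. *$mw_{p'}s_p\tau_p\to0$.*

*Then the probability that $\mathtt{DIST}$ holds but no menu system satisfies (E1)–(E3) tends to zero.*

*Proof.* **Shared menus.** Set
$$V_p=\Big\{a:\sum_{i\in I_p}x_{i,a}\le\tau_p\Big\}.$$
Each answer belongs to $V_p$ with probability $w_p$. By condition 1, w.h.p. some answer has $x_{i,a}\le\tau_p/s_p$ for all $i\in I_p$. This implies (E2a).

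Call $b$ *$p$-safe* if $x_{i,b}>\tau_p$ for every $i\in I_p$. By condition 4 and a union bound, w.h.p. all answers in $V_{p'}$ are $p$-safe whenever $p'\ne p$. In particular, the shared menus are disjoint.

Let $R$ consist of the answers that are $p$-safe for every shared $p$. Let $b_j$ be owner $j$'s favorite in $R$, and define $V_j$ accordingly. Then (E1) holds.

Since $|R|\sim\mathrm{Bin}(m,q)$, the event $\mathcal G=\{|R|\ge mq/2\}$ holds w.h.p. Put $\rho=(m-|R|)/(|R|+1)$. Then
$$\mathbb E\big[\mathbf 1_{\mathcal G}\,\rho/|R|\big]\le\frac{4m(1-q)}{(mq)^2}=\frac{4r}{mq}.\tag{2}$$
The probabilities below are for events intersected with $\mathcal G$.

**Disjointness.** Condition on the rows in $S$. The private menus are then independent. An answer in $R$ belongs to $V_j$ with probability $1/|R|$, and any other answer does so with probability $1/(|R|+1)$. In particular, $\mathbb E[|V_j|-1]=\rho$.

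On $\mathtt{DIST}$, two private menus can meet only if $(V_j\setminus\{g_j\})\cap V_{j'}\ne\emptyset$ for some ordered pair $j\neq j'$. This has conditional probability at most $k^2\rho/|R|$. By (2), its unconditional probability is at most $4k^2r/(mq)\to0$.

Similarly, some private menu meets a given shared menu $V_p$ with conditional probability at most $k|V_p|/|R|$. Its unconditional probability is at most $2kw_p/q\to0$.

**Dilution.** Put
$$h_j=1-\ell_j,\qquad J=\{j:V_j\ne\{b_j\}\},\qquad H=\sum_{j\in J}h_j.$$
Given the rows in $S$, $h_j$ is the minimum of $|R|$ uniform variables. Given also $h_j$, the probability that $j\in J$ is at most $(m-|R|)h_j$. Since $\mathbb E h_j^2=2/((|R|+1)(|R|+2))$, equation (2) gives
$$\mathbb E[\mathbf 1_{\mathcal G}H]\le 8kr/(mq).$$

Set $\xi=\sqrt{r/(m|S|)}$. By Markov's inequality, $2H\ge\xi$ has probability at most $16k\sqrt{r|S|/m}/q$.

The expected number of pairs $(i,a)\in S\times A$ with $x_{i,a}\le\xi$ is at most $|S|m\xi$. Hence the probability that such an answer lies in a private menu is at most
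$$2k|S|\xi/q=2k\sqrt{r|S|/m}/q.$$
Both bounds tend to zero by condition 3.

Outside these events, consider an admissible policy with a visitor. The owners contribute at most $H$ to the total surplus. Fallbacks attract no visitors, so any visitor $i$ is at some $j\in J$. It contributes
$$h_j-x_{i,\pi(j)}<H-\xi<-H.$$
Thus (E3a) holds. □

### B.2 The First Round

**Lemma B.2.** *Suppose $K\to\infty$, $K^2=O(m)$, and $s_pm^{-1/s_p}\to0$ for every shared $p$. Then*
$$\mathbb P[\text{round 1 is quiet}\mid\mathtt{DIST}]=\prod_{p\text{ shared}}\varphi_{s_p}(Km^{-1/s_p})+o(1).$$

*Proof.* Condition on distinct values of all the $g_p$. Owners do not move, and the rows of different pools remain independent. So it suffices to treat one shared pool $I_p$, of size $s$.

Let $D=\sum_{i\in I_p}x_{i,g_p}$. Let $v$ be the distribution function of a sum of $s$ uniform variables, evaluated at $D$. Then $v$ is the minimum of $m$ uniform variables. Hence $mv$ converges to $Z$ in Kolmogorov distance, and $Kv\to0$ in probability.

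Since $s!/m\le(sm^{-1/s})^s\to0$, w.h.p. $v<1/s!$. In that case $D<1$ and $v=D^s/s!$, so
$$D=m^{-1/s}(s!\,mv)^{1/s}.$$
In particular, $D\to0$ in probability.

Given column $g_p$, the other columns restricted to $I_p$ are independent uniform vectors, conditioned on $\sum_i x_{i,a}>D$. Any column that is worse than $g_p$ for every member satisfies this condition. Thus no member moves with conditional probability
$$\left(\frac{\prod_{i\in I_p}(1-x_{i,g_p})}{1-v}\right)^{K-1}.$$
The product equals $e^{-D(1+O(D))}$, and $\sup_{y\ge0}|e^{-(1+\epsilon)y}-e^{-y}|=O(|\epsilon|)$ for small $\epsilon$. The display therefore differs from $e^{-KD}$ by a term tending to zero in probability.

Finally, $\exp(-Km^{-1/s}(s!\,mv)^{1/s})$ is a monotone function of $mv$ with values in $[0,1]$. Its expectation is thus $\varphi_s(Km^{-1/s})+o(1)$. □

### B.3 Proofs of Theorems 3.1 and 3.3

*Proof of Theorem 3.1.* It suffices to treat sequences along which the shared pool sizes are constant and $n^2/m$ has a limit in $[0,\infty]$. Note that $|S|\le2d$ and $k\ge n-2d$.

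If a private prompt's initial answer is also played elsewhere, its owner faces a tie. Hence $\mathbb P[\mathtt{ROB}]\le e^{-k(k-1)/(2m)}$. This settles the case $n^2/m\to\infty$.

Now suppose $n^2=O(m)$. Two shared prompts have the same initial answer with probability at most $d^2/m$. So $\mathbb P[\mathtt{ROB}\setminus\mathtt{DIST}]\to0$. Also,
$$\mathbb P[\mathtt{DIST}]=\prod_{l<K}(1-l/m)=e^{-n^2/(2m)}+o(1).$$

Take $\tau_p=(\ln m/m)^{1/s_p}$. Then $q\to1$, $r\to0$ and $mw_p=\Theta(\ln m)$, so all four conditions of Lemma B.1 hold. By Lemma 2.3,
$$\mathbb P[\mathtt{ROB}]=\mathbb P[\mathtt{DIST}\text{ and round 1 is not quiet}]+o(1).\tag{3}$$
Apply Lemma B.2. Replacing $K$ by $n$ inside $\varphi$ changes the result by $o(1)$. □

*Proof of Theorem 3.3.* Here $s\ge3$, so $m\ge K^{9/4}$ and $\mathtt{DIST}$ holds w.h.p. Take $\tau=K^{-1/2}$. Then $q\ge2^{-s}$, $r\le2^s$ and $mq\to\infty$. For large $K$,
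$$m(\tau/s)^s\ge K^{s/4},\qquad \frac{kw}{q}\le K(2\tau)^s\le8K^{-1/2},$$
$$\frac{k^2rs}{mq^2}\le K^2(8K^{-3/4})^s\le512K^{-1/4}.$$
Condition 4 is vacuous. Thus Lemma B.1 applies and (3) holds.

Lemma B.2 also applies, since $sm^{-1/s}\le K^{-3/4}$. Using $s!\ge(s/e)^s$,
$$Km^{-1/s}(s!Z)^{1/s}\ge K^{1/4}\min(1,Z)/(2e).$$
So the probability that round 1 is quiet tends to zero. □

For Remark 3.4, admissibility gives $W_\infty\ge n-\sum_p\tau_p-\sum_jh_j$. Here $\sum_p\tau_p\to0$ and $\mathbb E[\mathbf 1_{\mathcal G}\sum_jh_j]\le2k/(mq)\to0$, while $W_0\le n$.

## C PROOFS FOR MAGNITUDE (SECTION 4)

Call the shared prompt $0$, and write $g=g_0$. Define
$$R=\{b:\mu_{i,b}<\mu_{i,g}\text{ for all }i\in S\}.$$
Take $V_0=\{g\}$. When $R\neq\emptyset$, let $b_j$ be owner $j$'s favorite in $R$, and define $\ell_j$ and $V_j$ accordingly.

### C.1 Anchors

**Lemma C.1.** *Suppose the instance is generic, $R\ne\emptyset$, and for some $\theta>0$:*

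1. *no answer gives reward at least $\theta$ to two intents, and all $\ell_j\ge\theta$;*
2. *some $i^*\in S$, the anchor, has $\mu_{i^*,g}\ge\max\{\theta,\ (s-1)\sum_{i\in S\setminus\{i^*\}}\mu_{i,g}\}$.*

*Then these sets form a menu system satisfying (E1) and (E2b). Under admissible policies the anchor is never a visitor, and visitors get reward below $\theta$. If (E3) also holds, then no ties occur and*
$$W_\infty=\sum_{i\in S}\mu_{i,g}+\sum_j\ell_j.\tag{4}$$

*Proof.* Every answer in $V_j$ gives at least $\theta$ to $j$, and $g$ gives at least $\theta$ to $i^*$. So the menus are disjoint, and members of $S$ get less than $\theta$ from private menus. Hence the anchor stays. Condition (E1) is the definition of $R$.

The intents choosing prompt $0$ form a subset of $S$ containing $i^*$. If this subset is $S$, their mean reward is $\nu_{0,g}$. Otherwise it is at least $\mu_{i^*,g}/(s-1)\ge\nu_{0,g}$. This proves (E2b).

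Under (E3), Lemma 2.3 gives a final quiet state. In that state, prompt $j$ plays an answer in $V_j\cap R=\{b_j\}$. □

### C.2 The Graded Law

This subsection applies to both Theorems 4.1 and 4.2. Call an entry *relevant* if it is not useless. Expose all grades and the values of all relevant entries. W.h.p. the following hold.

- No answer is relevant to two intents. The failure probability is at most $n^2(\lambda+M)^2/m\to0$.
- Each intent has at least $M/2$ adequate answers, by a Chernoff bound.
- The two largest entries in the rows of $S$ differ by more than $s\zeta^3$. This is immediate if they have different grades. If the top grade contains $N\le sm$ entries with $N\geq 2$, the failure probability is at most $Ns\zeta^2\le s^2/m$.

Condition on exposed data with these properties. The largest entry in the rows of $S$ is then $\mu_{i^*,g}$ for some $i^*$, whatever the useless values are. Those values remain independent and uniform.

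The variables $U_i=\mu_{i,g}/\zeta^3$, for $i\in S\setminus\{i^*\}$, are therefore independent and uniform on $[0,1]$. Put $Q=\prod_iU_i$. Given the $U_i$, the answers relevant to owners belong to $R$ independently, each with probability $Q$.

In both theorems, $QM\ge\sqrt n$ w.h.p. For Theorem 4.2, this holds because $-\ln Q$ is a sum of $s-1$ standard exponentials, and so is at most $3n/2$ w.h.p. The probability that some owner has no adequate answer in $R$ is then at most $ne^{-\sqrt n/2}$.

Thus Lemma C.1 applies w.h.p. with $\theta=\gamma-\zeta$, and every visitor gets at most $\zeta^3$.

### C.3 Proof of Theorem 4.1

Owners initially get their favorite answers, so $u^*\le W_0+s$. Let $E_j$ count the excellent answers of owner $j$. These counts are i.i.d. $\mathrm{Bin}(m,\lambda/m)$. Their empirical distribution converges in total variation, in probability, to $\mathrm{Poisson}(\lambda)$. This gives the limit of $W_0/n$.

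**Part 1.** A private prompt with $l\ge1$ visitors has surplus at most
$$1+l\zeta^3-(1+l)(\gamma-\zeta),$$
which is negative for large $n$. Hence (E3b) holds.

Given the exposed data and the $U_i$, the events that $b_j$ is excellent for $j$ are independent, with probabilities $1-(1-Q)^{E_j}$. By Chebyshev's inequality and the Poisson limit, their empirical frequency differs from $1-e^{-\lambda Q}$ by a term tending to zero in probability.

Equation (4) now gives the limit of $W_\infty/n$. It is almost surely below the limit of $W_0/n$, so $\mathtt{ROB}$ holds w.h.p.

**Part 2.** The first part of Lemma 2.3 still applies. Let $J_1=\{j:E_j=1\}$. W.h.p., $|J_1|\ge\lambda e^{-\lambda}k/2$.

For $i\in S\setminus\{i^*\}$, let $j_i$ maximize $\mu_{i,g_j}$ over $j\in J_1$. These indices are independent and uniform on $J_1$, so they are distinct w.h.p.

While all the prompts $j_i$ play their initial answers, $j_i$ has no possible visitor except $i$. Its mean reward is then at least $(1-\zeta)/2>\gamma$. Its other estimates are at most $\gamma$. By induction, none of these prompts ever switches.

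Any other private prompt $j$ that has $\mu_{i,g_j}<\mu_{i,g_{j_i}}$ for every $i\in S\setminus\{i^*\}$ is never visited, and so never switches. This covers all the remaining prompts in $J_1$. The expected number of exceptions outside $J_1$ is at most
$$(s-1)k/(|J_1|+1)=O(1).$$
The shared prompt keeps $g$. Thus only owners of exceptional prompts can ever get less than their initial reward, and each loses at most one. □

### C.4 Proof of Theorem 4.2

W.h.p., each intent has between $1$ and $2n$ excellent answers. Hence $W_0\ge K(1-\zeta)$. Each answer is relevant to at most one intent, so $u^*\le K+n\zeta^3$.

Fix an excellent answer of an owner. The number of members of $S$ who prefer it to $g$ has law $\mathrm{Bin}(s-1,1/2)$. By Hoeffding's inequality and a union bound over at most $2n^2$ answers, w.h.p. all these numbers are at least $s/3$. No such answer is then in $R$, so every $\ell_j$ lies in $[\gamma-\zeta,\gamma]$.

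We verify (E3a). Each visitor contributes at most $-(\gamma-2\zeta)$ to the surplus. If some private prompt plays an answer excellent for its owner, there are at least $s/3$ visitors. The total surplus is then at most
$$k-(s/3)(\gamma-2\zeta)<0.$$
Otherwise the owners contribute at most $k\zeta$, and one visitor makes the total negative.

By (4),
$$W_\infty\le1+s\zeta^3+k\gamma\le1+4K^2/s.$$
This is below $W_0$ for large $n$, so $\mathtt{ROB}$ holds. □

### C.5 Proof of Theorem 4.3

We work with unscaled rewards. Put $y=s/c$, so that $\ln m=y^2/2+o(1)$ and $\ln n=o(y)$. For bounded $t$, the Gaussian tail satisfies
$$m\,\mathbb P[X>y+t]=e^{-ty+o(y)}.$$
A union bound gives the following fact, for fixed $t\ge0$:

$(*)$ For up to $n$ families, each of $me^{-ty+o(y)}$ independent standard normals, w.h.p. all the maxima equal $y-t+o(1)$.

**The anchor.** Set $\theta=e^{0.8y}$. The probability that some answer gives at least $\theta$ to two intents is $O(n^2m^{1-1.28})\to0$. By $(*)$, every row maximum is $e^{y+o(1)}$.

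Since $n^2\theta=o(e^y)$, column $g$ has one entry $e^{y+o(1)}$ in the rows of $S$, and this entry satisfies condition 2 of Lemma C.1. It also follows that both $W_0$ and $u^*$ equal $Ke^{y+o(1)}$.

**The rest of column $g$.** Let $U_i=F(X_{i,g})$ for $i\in S$, where $F$ is the normal distribution function. Fix $\eta\in[0,1)$ and put $f(x)=\ln(\eta+(1-\eta)x)$. We claim that, in probability,
$$\frac1s\sum_{i\in S}f(U_i)\to\int_0^1f=-1+\frac{\eta\ln(1/\eta)}{1-\eta},\tag{5}$$
where the last term is zero when $\eta=0$.

Fix $\delta>0$. For $s-1$ independent uniform variables, the corresponding sum deviates from $s\int f$ by more than $\delta s$ with probability at most $e^{-\kappa s}$, for some $\kappa>0$ and all large $s$. This is the Chernoff bound, since $f$ of a uniform variable has an exponential moment.

The expected number of pairs $(i,a)\in S\times A$ with $X_{i,a}\ge y-\kappa c/2$ is $e^{\kappa s/2+o(s)}$. The other entries of column $a$ are independent of $X_{i,a}$. So w.h.p. no such pair has a deviating column. The anchor pair $(i^*,g)$ is such a pair, and $f(U_{i^*})=o(1)$. This proves (5).

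**The fallbacks.** Condition on $g$ and its entries in $S$. The other columns, restricted to $S$, are independent and conditioned to have a smaller total. This conditioning event has probability $1-v$, where $v$ is distributed as the minimum of $m$ uniform variables. In particular, $v\le1/2$ w.h.p.

Membership in $R$ implies the conditioning event. Hence
$$|R|\sim\mathrm{Bin}\Big(m-1,\ \frac{\prod_iU_i}{1-v}\Big).$$
By (5) with $\eta=0$, w.h.p. $|R|=me^{-s+o(s)}$. The private rows are independent of $R$, so $(*)$ gives
$$\ell_j=e^{y-c+o(1)}\quad\text{for all }j.$$
Thus Lemma C.1 applies. Once (E3) is verified, equation (4) gives $W_\infty=(1+ke^{-c})e^{y+o(1)}$, which proves the theorem.

**Dilution when $c<\ln2$.** A visited private prompt has surplus at most
$$e^{y+o(1)}+n\theta-2e^{y-c-o(1)}<0.$$
So (E3b) holds.

**Dilution when $K$ is fixed.** Define
$$\psi(\eta)=\eta\ln(1/\eta)\Big(1+\frac1{1-\eta}\Big),$$
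which tends to zero with $\eta$. Fix $\eta>0$ so small that $\psi=\psi(\eta)$ satisfies $2\psi<1$ and $k(e^{2c\psi}-1)<1/2$.

Call $a\ne g$ *mild* if the number $N_a$ of members of $S$ who prefer $a$ to $g$ is at most $\eta s$. Apply Markov's inequality to $\eta^{N_a}$. By (5), the conditional probability that $a$ is mild is at most
$$2\eta^{-\eta s}\prod_{i\in S}\big(\eta+(1-\eta)U_i\big)=e^{-(1-\psi)s+o(s)}.$$
Thus w.h.p. there are at most $me^{-(1-2\psi)s}$ mild answers. Mildness depends only on the rows in $S$. By $(*)$, no owner gets more than $e^{y-c+2c\psi+o(1)}$ from a mild answer.

Measure surplus in units of $e^{y-c}$. Each visitor contributes $-1+o(1)$. If all private prompts play mild answers, the owners contribute at most $1/2+o(1)$, so one visitor makes the total negative. Otherwise there are more than $\eta s$ visitors, while the owners contribute at most $ke^c+o(1)$. The total is again negative for large $s$. Hence (E3a) holds. □
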